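\documentclass[preprint,number]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newdefinition{ex}{Example}[section]
\newdefinition{rmk}{Remark}[section]
\newproof{pf}{Proof}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the sharp accuracy of the Toeplitz algorithm for Wiener--Hopf factorization of scalar polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a monic polynomial of degree $\nu$ have $\varkappa$ zeros in $|z|\le r<1$ and the others in $|z|\ge R>1$, where $0<\varkappa<\nu$. Adukov's algorithm finds both of its factors from Toeplitz systems of order $n$ whose entries are computed by an $\ell$-point quadrature. The known error estimate is of order $\rho^{\ell/2}$, where $\rho=\max\{r,1/R\}$. We solve the sampled systems in closed form. For $n\ge\nu$ and exact arithmetic, the worst-case error is asymptotic to an explicit multiple of $N^{\nu-2}(r/R)^N$ as $N=\ell-n\to\infty$; the second factor is measured relative to its constant term. For odd $N$ we find a necessary and sufficient condition for the systems to be nonsingular for all such polynomials. Under this condition, and also for all sufficiently large even $N$, the polynomial $(z+r)^\varkappa(z-R)^{\nu-\varkappa}$ maximizes the error in every coefficient of both factors. No rational formula of the same degree for the first factor has a better exponential rate.
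\end{abstract}

\begin{keyword}
Wiener--Hopf factorization \sep polynomial factorization \sep Toeplitz matrices \sep worst-case error
\MSC[2020] 47A68 \sep 15B05 \sep 65H04
\end{keyword}

\end{frontmatter}

\section{Introduction}

Convolution equations on a half-line are solved by factorizing their symbols \cite{GF}. For a rational scalar symbol one has to write a polynomial as $p=p_1p_2$, where the zeros of $p_1$ lie inside the unit circle and those of $p_2$ lie outside. It is desirable to find the coefficients of the factors without computing the zeros, and to know the accuracy in advance.

Bini and B\"ottcher \cite{BB} obtained one factor from a Toeplitz system formed by the Laurent coefficients of $1/p$. Adukov \cite[Theorem 4.4]{A} proved that two such systems give both factors. The Laurent coefficients are not known exactly, so his algorithm replaces them by sums over the $\ell$-th roots of unity. If $p$ has no zeros in the annulus $r\le|z|\le R$, then \cite[Theorem 5.5]{A} bounds the resulting errors by a multiple of $\rho^{\ell/2}$, where $\rho=\max\{r,1/R\}$. The multiplier depends on the minimum of $|p|$ over the annulus, and it is unbounded over the polynomials with no zeros there.

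Other methods use the same nodes. The quadrature stage of Sch\"onhage's splitting circle method has an error of order $\rho^\ell$ \cite{Sch,Nis}. Kravanja, Sakurai and Van Barel \cite{KSV} studied a method that finds the inner zeros from sampled moments of $1/p$. They showed that only the outer zeros cause its quadrature error. Another group of methods uses growing banded Toeplitz matrices formed by the coefficients of $p$ itself \cite{Bauer,BGM,BB}. For a fixed polynomial it is classical that these converge geometrically, at a rate governed by the ratio of the moduli of the two groups of zeros.

In this paper Adukov's formulas are extended to the sampled systems, and their accuracy is determined sharply. Let $\nu=\deg p$, let $\varkappa=\deg p_1$ with $0<\varkappa<\nu$, let $n$ be the order of the systems, and put $N=\ell-n$. We assume exact arithmetic and measure the error of the second factor relative to $p_2(0)$. The results are as follows.

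\begin{enumerate}
\item For $\ell>n>\max\{\varkappa,\nu-\varkappa\}$ we give a criterion for the sampled systems to be nonsingular and solve them in closed form (Theorem~\ref{exact}). The formulas of \cite[Theorem 4.4]{A} are the limit $\ell\to\infty$.

\item Let $n\ge\nu$, and consider all monic polynomials with $\varkappa$ zeros in $|z|\le r$ and $\nu-\varkappa$ zeros in $|z|\ge R$. For odd $N$ we determine exactly when the systems are nonsingular on this whole class. In that case, and also for all sufficiently large even $N$, the error in every coefficient of both factors is largest for
$(z+r)^\varkappa(z-R)^{\nu-\varkappa}$ (Theorem~\ref{extremal}).

\item For $n\ge\nu$ the worst-case errors have explicit upper and lower bounds. They are asymptotic to explicit multiples of $N^{\nu-2}(r/R)^N$ (Theorem~\ref{bounds}). Since $r/R\le\rho^2$, the exponent of \cite{A} is multiplied by at least four. Only the degrees and the two radii enter the bounds.

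\item The computed first factor is a rational function of degree at most $N$ of the coefficients of $p$. No rational function of this degree improves the rate $(r/R)^N$ on the class (Theorem~\ref{optimal}).
\end{enumerate}

The entries of the systems are in general accurate only to order $\rho^\ell$, so the factors are more accurate than the entries from which they are computed. The reason is that, for $n\ge\nu$, the sampled algorithm is equivalent to a banded Toeplitz method of order $N$. Our extremal results therefore apply to that method too. To our knowledge they are new for both methods. The rate for a fixed polynomial in the banded method is not new.

Several ideas come from earlier work. Passing between a section of a matrix and the complementary section of its inverse is the idea of Jacobi's theorem; see B\"ottcher and Widom \cite{BW}. The operator $I-AB$ below is a polynomial counterpart of the operator in the formula of Geronimo--Case and Borodin--Okounkov \cite{GC,BO}. Ostrovskii and Shcherbakov \cite{OS} used the positivity of hook Schur functions to show that coinciding roots maximize the amplitude of a linear recurrence with roots in a disc. We apply this positivity to two groups of zeros, coupled through an inverse matrix. The role of the parity of $N$ was suggested by the signs in Lascoux's resolution \cite{Las}. No result of these papers is needed in the proofs.

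Section 2 sets up the sampled systems. Section 3 introduces two remainder operators and estimates them. Section 4 contains the closed-form solution and the extremal theorem. Section 5 gives the explicit bounds, the optimality of the rate, and estimates for an individual polynomial. The resulting algorithm and some examples are in Section 6.

\section{Preliminaries}

Fix integers $\varkappa,\mu\ge1$ and numbers $0<r<1<R$. Put
$$
\nu=\varkappa+\mu,\qquad n_0=\max\{\varkappa,\mu\},\qquad \tau=r/R,\qquad \rho=\max\{r,1/R\}.
$$
Let $\mathcal P$ be the class of polynomials $p=p_1p_2$ with
$$
p_1(z)=\prod_{a=1}^{\varkappa}(z+x_a),\quad
p_2(z)=\prod_{b=1}^{\mu}\Bigl(z-\frac1{y_b}\Bigr),\quad
|x_a|\le r,\quad 0<|y_b|\le \frac1R .
$$
Multiple zeros are allowed. The Wiener--Hopf factorization of $p$ is $p=p_-z^\varkappa p_2$, where $p_-=z^{-\varkappa}p_1$. An asterisk will mark the value of a quantity at
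$$
p^*(z)=(z+r)^\varkappa(z-R)^\mu,
$$
that is, at $x_a=r$, $y_b=1/R$ for all $a,b$.

We write $[f]_k$ for the coefficient of $z^k$ in $f$ and put $\|f\|=\sum_k|[f]_k|$. The space of polynomials of degree less than $k$ is $\Pi_k$. Polynomials are identified with their coefficient vectors. For real polynomials, $f\preceq g$ means that $[f]_k\le[g]_k$ for all $k$.

Let $\ell>n>n_0$, and put
$$
N=\ell-n,\qquad L=N+\varkappa .
$$
The sampled Laurent coefficients of $1/p$ and their Toeplitz matrix are
\begin{equation}\label{ck}
\widetilde c_k=\frac1\ell\sum_{\omega^\ell=1}\frac{\omega^{-k}}{p(\omega)},
\qquad
\widetilde T=\bigl(\widetilde c_{\,i-j-\varkappa}\bigr)_{i,j=0}^{n-1}.
\end{equation}
The algorithm solves the systems
\begin{equation}\label{sys}
\widetilde T\alpha=-\bigl(\widetilde c_{\,i-n-\varkappa}\bigr)_{i=0}^{n-1},
\qquad
\widetilde T\beta=e_1=(1,0,\ldots,0)^T
\end{equation}
for $\alpha=(\alpha_j)_{j=0}^{n-1}$ and $\beta=(\beta_j)_{j=0}^{n-1}$, and returns
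\begin{equation}\label{out}
\widetilde p_1(z)=z^\varkappa+\sum_{j=0}^{\varkappa-1}\alpha_{n-\varkappa+j}z^j,
\qquad
\widetilde p_2(z)=z^\mu+\sum_{j=0}^{\mu-1}\beta_jz^j .
\end{equation}
The remaining components are discarded, as in \cite[Section 6]{A}. In \cite{A} the second system has order $n+1$, and the algorithm takes $n>\nu$. We use one matrix for both systems. Our estimates apply to the original second system after $N$ is replaced by $N-1$.

The errors and their worst-case values are
$$
E_1=\widetilde p_1-p_1,\qquad E_2=\frac{\widetilde p_2-p_2}{p_2(0)},\qquad
\mathcal E_j=\sup_{p\in\mathcal P}\|E_j\| .
$$
We put $\mathcal E_j=\infty$ if $\widetilde T$ is singular for some $p\in\mathcal P$. The normalization of $E_2$ is natural because the outer zeros may be arbitrarily large. By Jensen's formula, $|p_2(0)|$ is the geometric mean of $|p|$ on the unit circle. Hence
\begin{equation}\label{jensen}
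m_1:=\min_{|z|=1}|p(z)|\le|p_2(0)|\le\|p\|,
\end{equation}
and $\|\widetilde p_2-p_2\|\le\|p\|\,\|E_2\|$.

\section{Basic tools}

Since $p_2(0)\ne0$, the element $z$ is invertible modulo $p_2$. Define linear operators on polynomials by
$$
Af=z^Lf \bmod p_1\in\Pi_\varkappa,\qquad Bf=z^{-L}f\bmod p_2\in\Pi_\mu .
$$
The polynomials $p_1,p_2$ are coprime. Therefore, for any polynomials $V,W$,
\begin{equation}\label{div}
p\mid V+z^LW\iff V\equiv-AW \ (\mathrm{mod}\ p_1)\ \text{ and }\ W\equiv-BV\ (\mathrm{mod}\ p_2).
\end{equation}

Let $h_s$ be the complete homogeneous symmetric polynomial of degree $s$. The following lemma is a form of the known expression for the remainder of a monomial by hook Schur functions (cf.\ \cite{OS}).

\begin{lem}\label{rem}
For $s\ge0$,
\begin{align}
z^{\varkappa+s}\bmod p_1&=(-1)^{s+1}\sum_{t=1}^{\varkappa}x_t\,h_s(x_1,\ldots,x_t)\,z^{\varkappa-t}\prod_{a<t}(z+x_a),\label{rem1}\\
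z^{-s-1}\bmod p_2&=\sum_{t=1}^{\mu}y_t\,h_s(y_1,\ldots,y_t)\prod_{b<t}(1-y_bz).\label{rem2}
\end{align}
\end{lem}
\begin{pf}
Put $\phi_t=z^{\varkappa-t}\prod_{a<t}(z+x_a)$. Then $z\phi_t=z\phi_{t+1}-x_t\phi_t$ and $z\phi_{\varkappa+1}=p_1$. Hence
$$
z\phi_t\equiv-\sum_{k=t}^{\varkappa}x_k\phi_k\pmod{p_1}.
$$
For $t=1$ this is (\ref{rem1}) with $s=0$. The general case follows by induction from the identity
\begin{equation}\label{hrec}
\sum_{t=1}^k x_t\,h_s(x_1,\ldots,x_t)=h_{s+1}(x_1,\ldots,x_k).
\end{equation}
Similarly, $\psi_t=\prod_{b<t}(1-y_bz)$ satisfies $z^{-1}\psi_t=z^{-1}\psi_{t+1}+y_t\psi_t$, and $\psi_{\mu+1}=p_2/p_2(0)$. Thus $z^{-1}\psi_t\equiv\sum_{k=t}^\mu y_k\psi_k\pmod{p_2}$, and the same induction gives (\ref{rem2}). $\ \ \Box$
\end{pf}

To remove the signs, put $Jf(z)=f(-z)$ and
$$
A_+=(-1)^{N+1}AJ,\quad B_+=JB,\quad g_1=p_1,\quad g_2=\frac{Jp_2}{p_2(0)}=\prod_{b=1}^\mu(1+y_bz).
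$$
By Lemma~\ref{rem}, for $0\le j\le\mu$ and $0\le i\le\varkappa$ we have
\begin{align}
A_+z^j&=\sum_{t=1}^{\varkappa}x_t\,h_{N+j}(x_1,\ldots,x_t)\,z^{\varkappa-t}\prod_{a<t}(z+x_a),\label{Ap}\\
B_+z^i&=\sum_{t=1}^{\mu}y_t\,h_{L-i-1}(y_1,\ldots,y_t)\prod_{b<t}(1+y_bz).\label{Bp}
\end{align}
For $k\ge1$ define
$$
X_{1,k}=(A_+B_+)^kg_1,\qquad X_{2,k}=(B_+A_+)^kg_2 .
$$
The matrix entries in (\ref{Ap}), (\ref{Bp}) and the coefficients of $X_{j,k}$ are polynomials in $x,y$ with nonnegative integer coefficients. Their moduli on $\mathcal P$ are therefore largest at $p^*$.

Let $\lambda$ be the spectral radius of the nonnegative matrix $A_+^*B_+^*$ on $\Pi_\varkappa$. It is also the spectral radius of $B_+^*A_+^*$ on $\Pi_\mu$. Our estimates use the numbers
\begin{align*}
S_{k,d}(s)&=\sum_{j=0}^d\binom dj\binom{s+j+k-1}{k-1}\tau^j,\\
\gamma&=\Bigl(1+\frac{\varkappa-1}N\Bigr)\Bigl(1+\frac{\mu-1}N\Bigr),\\
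\theta&=\tau^{N+1}S_{\varkappa,\mu-1}(N)\,S_{\mu,\varkappa-1}(N),\\
\eta_1&=r(1+r)^{\varkappa-1}\tau^{N}S_{\varkappa,\mu-1}(N)\,S_{\mu,\varkappa}(N-1),\\
\eta_2&=(1+1/R)^{\mu-1}\tau^{N+1}S_{\varkappa,\mu}(N)\,S_{\mu,\varkappa-1}(N).
\end{align*}

\begin{lem}\label{sand}
We have $\theta\le\lambda\le\gamma\theta$. For $j=1,2$ and $k\ge1$,
$$
\eta_j\theta^{k-1}\le\|X_{j,k}^*\|\le\gamma\eta_j(\gamma\theta)^{k-1}.
$$
\end{lem}
\begin{pf}
Put $u=(z+r)^{\varkappa-1}$ and $v=(1+z/R)^{\mu-1}$. With $s=N+j$, formula (\ref{Ap}) becomes
$$
A_+^*z^j=r^{s+1}\sum_{t=1}^\varkappa\binom{s+t-1}{t-1}z^{\varkappa-t}(z+r)^{t-1}.
$$
Here $0\preceq z^{\varkappa-t}(z+r)^{t-1}\preceq u$, with equality on the right for $t=\varkappa$. The sum of the binomial coefficients is
$$
\binom{s+\varkappa}{\varkappa-1}=\Bigl(1+\frac{\varkappa-1}{s+1}\Bigr)\binom{s+\varkappa-1}{\varkappa-1}.
$$
The same reasoning applies to (\ref{Bp}) with $s=L-i-1$. In both cases $s+1\ge N$. Hence
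\begin{equation}\label{rank1}
\begin{aligned}
A_+^*z^j&\succeq r^{N+j+1}\binom{N+j+\varkappa-1}{\varkappa-1}u,\\
B_+^*z^i&\succeq R^{\,i-L}\binom{L-i+\mu-2}{\mu-1}v .
\end{aligned}
\end{equation}
The reverse inequalities hold after the right-hand sides are multiplied by $1+(\varkappa-1)/N$ and $1+(\mu-1)/N$, respectively. Summing over the monomials of $u,v,g_1^*,g_2^*$, we get
\begin{align*}
A_+^*v&\succeq r^{N+1}S_{\varkappa,\mu-1}(N)\,u, & B_+^*u&\succeq R^{-N-1}S_{\mu,\varkappa-1}(N)\,v,\\
A_+^*g_2^*&\succeq r^{N+1}S_{\varkappa,\mu}(N)\,u, & B_+^*g_1^*&\succeq R^{-N}S_{\mu,\varkappa}(N-1)\,v,
\end{align*}
with the corresponding reverse inequalities. It follows that
\begin{align*}
\theta u&\preceq A_+^*B_+^*u\preceq\gamma\theta u, &
\eta_1u/\|u\|&\preceq X_{1,1}^*\preceq\gamma\eta_1u/\|u\|,\\
\theta v&\preceq B_+^*A_+^*v\preceq\gamma\theta v, &
\eta_2v/\|v\|&\preceq X_{2,1}^*\preceq\gamma\eta_2v/\|v\| .
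\end{align*}
Iteration gives the bounds for $X_{j,k}^*$. The vector $u\in\Pi_\varkappa$ has positive components, so the first pair of inequalities also gives $\theta\le\lambda\le\gamma\theta$. $\ \ \Box$
\end{pf}

Fix $\varkappa,\mu,r,R$ and let $N\to\infty$. Then $S_{k,d}(N)\sim(1+\tau)^dN^{k-1}/(k-1)!$. Consequently
\begin{equation}\label{order}
\gamma\to1,\qquad \theta,\ \eta_1,\ \eta_2\asymp N^{\nu-2}\tau^N .
\end{equation}

\section{Construction of the factors from the sampled coefficients}

We associate with the solutions of (\ref{sys}) the polynomials
$$
Q_1(z)=z^n+\sum_{j=0}^{n-1}\alpha_jz^j,\qquad Q_2(z)=\sum_{j=0}^{n-1}\beta_jz^j .
$$
Let $H=([p]_{\varkappa+i-j})_{i,j=0}^{N-1}$. This is the banded Toeplitz matrix of order $N$ with symbol $z^{-\varkappa}p(z)$.

\begin{thm}\label{exact}
Let $p\in\mathcal P$ and $\ell>n>n_0$. The matrices $\widetilde T$ and $H$, the operator $I-AB$ on $\Pi_\varkappa$, and the operator $I-BA$ on $\Pi_\mu$ are either all invertible or all singular. In the first case put
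$$
F_1=p_1+(I-AB)^{-1}ABp_1,\qquad F_2=p_2+(I-BA)^{-1}BAp_2 .
$$
Then the solutions of (\ref{sys}) are given by
\begin{equation}\label{sol}
Q_1=z^{n-\varkappa}F_1-BF_1,\qquad Q_2=F_2-z^{n-\varkappa}AF_2 .
\end{equation}
Moreover, $F_1$ is the part of degree at most $\varkappa$ of $pU$, where $U=H^{-1}e_1\in\Pi_N$.

If $n\ge\nu$, then $\widetilde p_1=F_1$ and $\widetilde p_2=F_2$. In particular, the output depends on $n$ and $\ell$ only through $N$.
\end{thm}
\begin{pf}
Put $\sigma\{f\}=\ell^{-1}\sum_{\omega^\ell=1}f(\omega)/p(\omega)$. For $Q\in\Pi_n$, the $i$-th component of $\widetilde TQ$ is $\sigma\{z^{\varkappa-i}Q\}$. Thus (\ref{sys}) means that
\begin{equation}\label{orth}
\sigma\{z^{\varkappa-i}Q_1\}=0,\qquad \sigma\{z^{\varkappa-i}Q_2\}=\delta_{i0},\qquad 0\le i<n .
\end{equation}

Suppose that $V+z^LW=pU$ with $\deg U\le N$, and let $Q=W+z^{n-\varkappa}V$. Since $n-\varkappa+L=\ell$, we have
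\begin{equation}\label{cong}
Q\equiv z^{n-\varkappa}pU\pmod{z^\ell-1}.
\end{equation}
The number $\sigma\{z^kp\}$ equals $1$ if $\ell\mid k$ and $0$ otherwise. For $0\le i<n$ and $0\le k\le N$ we have $1\le n-i+k\le\ell$, with equality on the right only for $i=0$, $k=N$. Therefore
\begin{equation}\label{key}
\sigma\{z^{\varkappa-i}Q\}=[U]_N\,\delta_{i0},\qquad 0\le i<n .
\end{equation}

Let $\mathcal Z$ be the space of pairs $(V,W)\in\Pi_\varkappa\times\Pi_\mu$ such that $p\mid V+z^LW$. By (\ref{div}) these are the pairs with $V=-AW$ and $W=-BV$. So each of $I-AB$ and $I-BA$ is singular if and only if $\mathcal Z\ne\{0\}$.

For $U\in\Pi_N$, the vector $HU$ lists the coefficients of $z^\varkappa,\ldots,z^{L-1}$ in $pU$, and $\deg pU<L+\mu$. Hence $HU=0$ exactly when $pU=V+z^LW$ with $(V,W)\in\mathcal Z$. So $H$ is also singular if and only if $\mathcal Z\ne\{0\}$.

Now consider $\widetilde T$. A nonzero pair in $\mathcal Z$ gives a nonzero quotient $U\in\Pi_N$ and a polynomial $Q\in\Pi_n$. By (\ref{key}), $\widetilde TQ=0$. By (\ref{cong}), $Q\ne0$, because $U$ cannot vanish at all $\ell$ nodes.

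Conversely, let $\widetilde TQ=0$ for a nonzero $Q\in\Pi_n$. The discrete Fourier coefficients of $z^\varkappa Q/p$ with indices $0,\ldots,n-1$ vanish. Hence (\ref{cong}) holds with some $U\in\Pi_N$. Write $pU=V+z^LW$ with $V\in\Pi_L$, $W\in\Pi_\mu$. Then $Q$ and $W+z^{n-\varkappa}V$ are congruent modulo $z^\ell-1$. Both have degree less than $\ell$, so they are equal. Since $Q,W\in\Pi_n$, it follows that $V\in\Pi_\varkappa$. Thus $(V,W)$ is a nonzero element of $\mathcal Z$. This proves the first statement.

In the invertible case $F_1,F_2$ are monic of degrees $\varkappa,\mu$, and
$$
F_1=p_1+ABF_1,\qquad F_2=p_2+BAF_2 .
$$
By (\ref{div}), $p$ divides $V+z^LW$ for both pairs
$$
(V,W)=(F_1,-BF_1),\qquad (V,W)=(-AF_2,F_2).
$$
For the first pair, $\deg U<N$ and $Q$ is monic of degree $n$. For the second pair, $U$ is monic of degree $N$ and $Q\in\Pi_n$. Comparing (\ref{key}) with (\ref{orth}), we obtain (\ref{sol}). For the first pair we have $pU=F_1-z^LBF_1$, so $HU=e_1$ and $F_1$ is the stated part of $pU$.

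Finally, let $n\ge\nu$, so that $n-\varkappa\ge\mu$. Then $BF_1\in\Pi_\mu$ does not affect the coefficients of $Q_1$ used in (\ref{out}). Likewise, $z^{n-\varkappa}AF_2$ does not affect the coefficients of $Q_2$ used there. $\ \ \Box$
\end{pf}

\begin{rmk}
Let $\ell\to\infty$ with $n$ fixed. Then $\widetilde c_k$ tends to the Laurent coefficient of $1/p$, and Lemma~\ref{rem} shows that $A$ and $B$ tend to zero on polynomials of bounded degree. Formulas (\ref{sol}) become $Q_1=z^{n-\varkappa}p_1$ and $Q_2=p_2$. These are the formulas of \cite[Theorem 4.4]{A}.
\end{rmk}

The next theorem is the main result of the paper.

\begin{thm}\label{extremal}
Let $\ell>n\ge\nu$.

{\rm(i)} If $\lambda<1$, then $\widetilde T$ is invertible for every $p\in\mathcal P$, and
\begin{equation}\label{series}
E_1=\sum_{k\ge1}(-1)^{(N+1)k}X_{1,k},\qquad
JE_2=\sum_{k\ge1}(-1)^{(N+1)k}X_{2,k}.
\end{equation}

{\rm(ii)} Let $N$ be odd. Then $\widetilde T$ is invertible for every $p\in\mathcal P$ if and only if $\lambda<1$. In this case
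\begin{equation}\label{max}
\max_{p\in\mathcal P}\bigl|[E_j]_i\bigr|=\bigl|[E_j^*]_i\bigr|\qquad\text{for } j=1,2\text{ and all } i .
\end{equation}
In particular, $\mathcal E_j=\|E_j^*\|$.

{\rm(iii)} There is $N_0=N_0(\varkappa,\mu,r,R)$ such that $\lambda<1$ and (\ref{max}) holds for every even $N\ge N_0$.
\end{thm}
\begin{pf}
(i) By the definitions,
$$
AB=(-1)^{N+1}A_+B_+,\qquad JBA=(-1)^{N+1}B_+A_+J .
$$
The moduli of the entries of $A_+B_+$ and $B_+A_+$ do not exceed the entries at $p^*$. Since $\lambda<1$, the Neumann series of $I-AB$ and $I-BA$ converge. The convergence is absolute and uniform on the polydisc $|x_a|\le r$, $|y_b|\le1/R$. Theorem~\ref{exact} now gives (\ref{series}).

(ii) For odd $N$ all signs in (\ref{series}) are positive. Each coefficient of $E_1$ and $JE_2$ is then a power series in $x,y$ with nonnegative coefficients. This proves (\ref{max}) when $\lambda<1$.

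Suppose that $\lambda\ge1$. Consider $(z+tr)^\varkappa(z-R)^\mu\in\mathcal P$ for $0\le t\le1$. For this family, $AB=A_+B_+$ is a nonnegative matrix depending continuously on $t$. Its spectral radius is $0$ at $t=0$ and $\lambda$ at $t=1$, so it equals $1$ for some $t$. By the Perron--Frobenius theorem, $1$ is then an eigenvalue of $AB$. By Theorem~\ref{exact}, $\widetilde T$ is singular.

(iii) By Lemma~\ref{sand} and (\ref{order}), $\lambda\le\vartheta:=\gamma\theta<1/2$ for large $N$. Fix $j$ and an index $i<\deg p_j$; the other coefficients of $E_j$ vanish. Put
$$
\Phi_k=[X_{j,k}]_i,\qquad \Phi=\sum_{k\ge1}(-1)^{k-1}\Phi_k .
$$
For even $N$ we must show that $|\Phi(x,y)|\le|\Phi^*|$. Below, $C$ denotes constants that depend only on $\varkappa,\mu,r,R$. We use four facts.

(a) We have $\Phi_k^*\le C\vartheta^k$. This follows from Lemma~\ref{sand} and (\ref{order}).

(b) Each monomial of $\Phi_k$ has degree at most $k(N+2\nu)$ in $x$, and at most $k(N+2\nu)$ in $y$. This follows from (\ref{Ap}) and (\ref{Bp}).

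(c) The substitution $(x,y)\mapsto(wx,y/w)$ with $|w|=1$ does not change $|\Phi|$. Indeed, give weight $1$ to $z$ and $x_a$, and weight $-1$ to $y_b$. Then $g_1,g_2$ are homogeneous, $A_+$ raises the weight by $L$, and $B_+$ lowers it by $L$. So all $\Phi_k$ are homogeneous of the same weight.

(d) For each pair $a,b$, the polynomial $\Phi_1$ contains two monomials of the form $M$ and $Mx_ay_b$. For $j=1$, note that $g_1$ contains $z^\varkappa+x_az^{\varkappa-1}$. By (\ref{Bp}) and (\ref{hrec}), the constant term of $B_+g_1$ contains $y_b^N(1+x_ay_b)$. This term is multiplied by $[A_+1]_i$, which is a nonzero polynomial by the summand $t=\varkappa$ of (\ref{Ap}). For $j=2$, note that $g_2$ contains $1+y_bz$. Hence $[A_+g_2]_{\varkappa-1}$ contains $x_a^{N+1}(1+x_ay_b)$, and this is multiplied by the nonzero polynomial $[B_+z^{\varkappa-1}]_i$. There is no cancellation, since all coefficients are nonnegative.

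By the maximum principle we may assume that $|x_a|=r$ and $|y_b|=1/R$ for all $a,b$. By (c) we may also assume that $y_1=1/R$. Put
$$
d=\max_{a,b}|x_ay_b/\tau-1| .
$$
Then $|x_a/r-1|\le d$, and $|Ry_b-1|=|x_1y_b/\tau-x_1/r|\le2d$.

List the terms of all the polynomials $(-1)^{k-1}\Phi_k$. Write the value of the $m$-th term at $(x,y)$ as $f_mw_m$, where the real number $f_m$ is its value at $p^*$ and $|w_m|=1$. By (b), a term of $\Phi_k$ satisfies $|w_m-1|\le CkNd$. We have the identity
$$
|\Phi^*|^2-|\Phi(x,y)|^2=\sum_{m<m'}f_mf_{m'}\,|w_m-w_{m'}|^2 .
$$
Pairs of terms that both come from $\Phi_1$ contribute nonnegative amounts. By (b), each term of $\Phi_1$ has $f_m\ge\tau^{N+2\nu}$. By (d), some such pair has $|w_m-w_{m'}|=d$. So these pairs contribute at least $\tau^{2N+4\nu}d^2$. By (a), the modulus of the sum over all other pairs is at most
$$
CN^2d^2\sum_{k+k'\ge3}(k+k')^2\vartheta^{k+k'}\le CN^2\vartheta^3d^2\le CN^{3\nu-4}\tau^{3N}d^2 .
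$$
The whole sum is therefore nonnegative once $N$ exceeds a bound independent of $(x,y)$. $\ \ \Box$
\end{pf}

\section{Computational aspects}

\subsection{A priori bounds and the number of nodes}

\begin{thm}\label{bounds}
Let $\ell>n\ge\nu$. If $\gamma\theta<1$, then $\widetilde T$ is invertible for every $p\in\mathcal P$, and
\begin{equation}\label{upper}
\mathcal E_j\le\frac{\gamma\eta_j}{1-\gamma\theta},\qquad j=1,2 .
\end{equation}
If, in addition, $N$ is odd, then $\mathcal E_j\ge\eta_j/(1-\theta)$. If $N$ is odd and $\theta\ge1$, then $\widetilde T$ is singular for some $p\in\mathcal P$.

For fixed $\varkappa,\mu,r,R$ and $N\to\infty$ through all integers,
\begin{equation}\label{asym}
\begin{aligned}
\mathcal E_1&\sim r(1+r)^{\varkappa-1}\,\frac{(1+\tau)^{\nu-1}}{(\varkappa-1)!\,(\mu-1)!}\,N^{\nu-2}\tau^N,\\
\mathcal E_2&\sim \tau\Bigl(1+\frac1R\Bigr)^{\mu-1}\frac{(1+\tau)^{\nu-1}}{(\varkappa-1)!\,(\mu-1)!}\,N^{\nu-2}\tau^N .
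\end{aligned}
\end{equation}
\end{thm}
\begin{pf}
The statements about invertibility follow from Theorem~\ref{extremal} and the inequalities $\theta\le\lambda\le\gamma\theta$. Let $\gamma\theta<1$. By (\ref{series}), $\mathcal E_j\le\sum_k\|X_{j,k}^*\|$, with equality for odd $N$. Lemma~\ref{sand} gives (\ref{upper}) and the lower bound for odd $N$. For either parity,
$$
\mathcal E_j\ge\|X_{j,1}^*\|-\sum_{k\ge2}\|X_{j,k}^*\|\ge\eta_j\Bigl(1-\frac{\gamma^2\theta}{1-\gamma\theta}\Bigr).
$$
By (\ref{order}), $\mathcal E_j\sim\eta_j$. The asymptotics of $S_{k,d}$ now give (\ref{asym}). $\ \ \Box$
\end{pf}

\begin{cor}
Fix $\varkappa,\mu$ and $n\ge\nu$.

{\rm(i)} Fix $r,R$ as well. Let $\ell_\varepsilon$ be the least integer such that $\mathcal E_1,\mathcal E_2\le\varepsilon$ for all $\ell\ge\ell_\varepsilon$. Then
$$
\ell_\varepsilon=\frac{\log(1/\varepsilon)+(\nu-2)\log\log(1/\varepsilon)}{\log(R/r)}+O(1),\qquad\varepsilon\to0 .
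$$

{\rm(ii)} Let $\nu\ge3$ and $\tau\to1$. The largest $\ell$ for which $\widetilde T$ is singular for some $p\in\mathcal P$ is asymptotic to
$$
\frac{\nu-2}{1-\tau}\,\log\frac1{1-\tau}.
$$
\end{cor}
\begin{pf}
Statement (i) follows by taking logarithms in (\ref{asym}).

For (ii), note that $1\le\gamma\le\varkappa\mu$, and that $S_{k,d}(N)\asymp N^{k-1}$ uniformly for $N\ge1$ and $1/2\le\tau<1$. Hence $\lambda\asymp N^{\nu-2}e^{-hN}$ uniformly, where $h=\log(1/\tau)\sim1-\tau$. Put $N_h=(\nu-2)h^{-1}\log(1/h)$ and fix $0<\delta<1$. For small $h$ we have $\lambda<1$ for all $N\ge(1+\delta)N_h$. We also have $\lambda>1$ for the odd integer nearest to $(1-\delta)N_h$. It remains to apply parts (i) and (ii) of Theorem~\ref{extremal}. $\ \ \Box$
\end{pf}

\begin{rmk}
The condition $n\ge\nu$ is necessary for the rate $\tau^N$. Let $n_0<n<\nu$. By (\ref{sol}), the constant term of $\widetilde p_1-F_1$ is $-[BF_1]_{n-\varkappa}$, and $[\widetilde p_2-F_2]_{n-\varkappa}=-[AF_2]_0$. At $p^*$ we have $\|F_j-p_j\|=O(N^{\nu-2}\tau^N)$. By (\ref{rank1}) and its reverse, these two coefficients have the exact orders $N^{\mu-1}R^{-N}$ and $N^{\varkappa-1}r^N$, respectively.
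\end{rmk}

\subsection{Optimality of the exponential rate}

Let $n\ge\nu$. By Theorem~\ref{exact} and Cramer's rule for $HU=e_1$, each coefficient of $\widetilde p_1$ is a quotient of two polynomials of degree at most $N$ in the coefficients of $p$. We show that no formula of this kind has a better exponential rate. The proof uses the winding number argument familiar from near-circularity in rational approximation \cite{Tref}.

\begin{thm}\label{optimal}
Let $\Psi$ be a quotient of two polynomials of total degree at most $N$ in the coefficients of $p$, whose denominator does not vanish on $\mathcal P$. Then
$$
\sup_{p\in\mathcal P}\bigl|\Psi(p)-[p_1]_{\varkappa-1}\bigr|\ge\frac{r(1-\tau)}{1+\tau^{N+1}}\,\tau^N .
$$
\end{thm}
\begin{pf}
For $0<|x|\le r$ put $w=rR/x$ and $s=x+w$. Since $|w|\ge R$, the polynomial
$$
p(z)=z^{\varkappa-1}(z-R)^{\mu-1}(z^2+sz+rR)
$$
belongs to $\mathcal P$. Its first factor is $z^{\varkappa-1}(z+x)$, so $[p_1]_{\varkappa-1}=x$. Its coefficients are affine in $s$. Hence $\Psi(p)=\psi(s)$ for a rational function $\psi$ of degree at most $N$.

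Consider also
$$
\psi_N=rR\,\frac{w^N-x^N}{w^{N+1}-x^{N+1}} .
$$
After cancelling $w-x$, the numerator and denominator are symmetric in $x,w$. They are polynomials in $s$ of degrees $N-1$ and $N$. With $t=x^2/(rR)$ we have
$$
x-\psi_N=\frac{x\,t^N(1-t)}{1-t^{N+1}} .
$$
This function is analytic for $|x|\le r$ and has $2N+1$ zeros in $|x|<r$, counted with multiplicity. On $|x|=r$ its modulus is at least the bound in the theorem.

Suppose that the theorem fails. Then $\psi-x$ is a bounded rational function of $x$ on the punctured disc, so it is analytic for $|x|\le r$. On $|x|=r$ we have $|\psi-x|<|x-\psi_N|$. By Rouch\'e's theorem, $\psi-\psi_N$ is not identically zero and has $2N+1$ zeros in $|x|<r$.

The map $x\mapsto s$ is a conformal injection of this disc into the Riemann sphere, because $r^2<rR$. Thus a nonzero rational function of $s$ of degree at most $2N$ has $2N+1$ zeros. This is impossible. $\ \ \Box$
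\end{pf}

\subsection{An estimate for an individual polynomial}

For a particular polynomial the worst-case bound may be pessimistic. We therefore give an estimate in terms of the data used in \cite{A}. Suppose that $p\in\mathcal P$ has no zeros in $K=\{r\le|z|\le R\}$. Let $\delta_0$ be any number with $\|p_1\|\,\|p_2\|\le\delta_0\|p\|$, and put
$$
m_K=\min_{z\in K}|p(z)|,\qquad \Lambda=\delta_0\|p\|/m_K .
$$
Since $\|p_1\|\ge1$, and $\|p_2\|\ge m_K$ by (\ref{jensen}), we have
\begin{equation}\label{norms}
\|p_1\|\le\Lambda,\qquad\|p_2\|\le m_K\Lambda .
\end{equation}
Let $P_+$ and $P_-$ select the nonnegative and the negative powers of a Laurent series that converges near the unit circle.

\begin{thm}\label{indiv}
Let $p$ be as above, $\ell>n\ge\nu$, and $\chi:=\Lambda^2\rho^{2N}<1$. Then $\widetilde T$ is invertible, and
$$
\|\widetilde p_1-p_1\|\le\sqrt\varkappa\,\Lambda\,\frac{\chi}{1-\chi},\qquad
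\|\widetilde p_2-p_2\|\le\sqrt\mu\,m_K\Lambda\,\frac{\chi}{1-\chi}.
$$
\end{thm}
\begin{pf}
Let $|f|_t$ be the quadratic mean of $f$ on the circle $|z|=t$. Put $\langle f\rangle=\max\{|f|_\rho,|f|_{1/\rho}\}$; both circles lie in $K$. Parseval's identity gives
$$
|f|_1\le\langle f\rangle,\qquad\langle P_-f\rangle\le|f|_\rho,\qquad\langle P_+f\rangle\le|f|_{1/\rho}.
$$
Let $f\in\Pi_{\mu+1}$ and $g\in\Pi_{\varkappa+1}$. The function $(z^Lf-Af)/p_1$ is a polynomial. The function $(z^{-L}g-Bg)/p_2$ is $z^{-L}$ times a polynomial of degree less than $L$. Hence
$$
\frac{Af}{p_1}=P_-\Bigl(z^N\,\frac{z^\varkappa p_2^2}{p}\cdot\frac f{p_2}\Bigr),\qquad
\frac{Bg}{p_2}=P_+\Bigl(z^{-N}\,\frac{z^\varkappa p_-^2}{p}\cdot\frac g{p_1}\Bigr).
$$
We have $|p_2|\le\|p_2\|$ on $|z|=\rho$ and $|p_-|\le\|p_1\|$ on $|z|=1/\rho$. Therefore
$$
\Bigl\langle\frac{Af}{p_1}\Bigr\rangle\le\rho^{N+\varkappa}\frac{\|p_2\|^2}{m_K}\Bigl\langle\frac f{p_2}\Bigr\rangle,\qquad
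\Bigl\langle\frac{Bg}{p_2}\Bigr\rangle\le\rho^{N-\varkappa}\frac{\|p_1\|^2}{m_K}\Bigl\langle\frac g{p_1}\Bigr\rangle .
$$
So $AB$ has norm at most $\chi$ for the norm $\langle g/p_1\rangle$, and $BA$ has norm at most $\chi$ for the norm $\langle f/p_2\rangle$. By Theorem~\ref{exact}, $\widetilde T$ is invertible and
$$
\bigl\langle(\widetilde p_j-p_j)/p_j\bigr\rangle\le\chi/(1-\chi).
$$
The polynomial $\widetilde p_j-p_j$ has at most $\deg p_j$ nonzero coefficients. Hence
$$
\|\widetilde p_j-p_j\|\le\sqrt{\deg p_j}\;|\widetilde p_j-p_j|_1\le\sqrt{\deg p_j}\;\|p_j\|\,\frac\chi{1-\chi}.
$$
It remains to apply (\ref{norms}). $\ \ \Box$
\end{pf}

\begin{rmk}
Put $\zeta=\Lambda\rho^{\ell/2}$. The hypotheses of \cite[Theorem 5.5]{A} imply that $\ell\ge2(n+\varkappa)$ and $(4n+2)\zeta<1$. The two bounds given there exceed $(4n-2)\Lambda\zeta$ and $(4n+2)m_K\Lambda\zeta$. Under these hypotheses $N-1\ge\ell/2$, so $\chi\le\zeta^2$ even when $N$ is replaced by $N-1$. Thus, for $n\ge\nu$, Theorem~\ref{indiv} gives smaller bounds for every polynomial and every $\ell$ to which the earlier theorem applies.
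\end{rmk}

\subsection{Inexact coefficients}

Errors in the coefficients of $p$ can be handled separately, by the standard logarithmic argument (cf.\ \cite{Kisil}). We record the form needed for the algorithm.

\begin{prop}\label{data}
Let $p\in\mathcal P$, let $\widehat p$ be monic of degree $\nu$, and suppose that $\Delta:=\|\widehat p-p\|/m_1<1$. Then $\widehat p$ has $\varkappa$ zeros inside the unit circle and $\mu$ zeros outside. Its corresponding monic factors satisfy
$$
\|\widehat p_j-p_j\|\le\|p_j\|\Bigl((1-\Delta)^{-\sqrt{\deg p_j}}-1\Bigr),\qquad j=1,2 .
$$
\end{prop}
\begin{pf}
The first statement is Rouch\'e's theorem. The principal branch $g=\log(\widehat p/p)$ is analytic near the unit circle and satisfies $|g|\le-\log(1-\Delta)$ on it. The normalized factorization is unique, so $\widehat p_1=p_1\exp P_-g$ and $\widehat p_2=p_2\exp P_+g$.

The coefficients of $z^0,\ldots,z^{\varkappa-1}$ in $p_1(\exp P_-g-1)$ involve only $[g]_{-1},\ldots,[g]_{-\varkappa}$. The coefficients of $z^0,\ldots,z^{\mu-1}$ in $p_2(\exp P_+g-1)$ involve only $[g]_0,\ldots,[g]_{\mu-1}$. By Parseval's identity and the Cauchy--Schwarz inequality, the moduli of the relevant coefficients of $g$ sum to at most $-\sqrt{\deg p_j}\,\log(1-\Delta)$. The estimate follows because $\|\cdot\|$ is submultiplicative. $\ \ \Box$
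\end{pf}

Put $\Lambda_1=\delta_0\|p\|/m_1$. To first order in $\Delta$, these bounds are at most $\sqrt\varkappa\,\Lambda_1\Delta$ and $\sqrt\mu\,m_1\Lambda_1\Delta$. The bounds of \cite[Theorem 5.4]{A} exceed $(2n+1)\Lambda_1^2\Delta$ and $(2n+1)m_1\Lambda_1^2\Delta$.

\section{Algorithm and examples}

The estimates lead to the following version of the algorithm of \cite{A}.

\medskip
\noindent INPUT. A polynomial $p\in\mathcal P$, the numbers $\varkappa,r,R$, and a tolerance $\varepsilon>0$.

\medskip
\noindent COMPUTATION.
\begin{enumerate}
\item Choose $n\ge\nu$; the value $n=\nu$ is sufficient.
\item Find the least $N\ge1$ such that $\gamma\theta<1$ and
$$
\gamma\max\{\eta_1,\|p\|\eta_2\}\le\varepsilon(1-\gamma\theta).
$$
If $p$ has no zeros in $K$ and $m_K,\delta_0$ are known, Theorem~\ref{indiv} may be used instead.
\item Put $\ell=n+N$ and compute $\widetilde c_k$ for $-n-\varkappa\le k<n-\varkappa$ by (\ref{ck}).
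\item Solve (\ref{sys}) and form the polynomials (\ref{out}).
\end{enumerate}

\noindent OUTPUT. In exact arithmetic, polynomials $\widetilde p_1,\widetilde p_2$ with $\|\widetilde p_j-p_j\|\le\varepsilon$.

\medskip
If $p$ only approximates the polynomial of interest, the bound of Proposition~\ref{data} is added to $\varepsilon$.

\begin{ex}
Let $\varkappa=\mu=1$ and $n\ge2$. Then $\gamma=1$ and $\lambda=\theta=\tau^{N+1}$. For odd $N$ the two bounds of Theorem~\ref{bounds} coincide:
$$
\mathcal E_1=\frac{r(1+\tau)\tau^N}{1-\tau^{N+1}},\qquad
\mathcal E_2=\frac{(1+\tau)\tau^{N+1}}{1-\tau^{N+1}} .
$$
\end{ex}

\begin{ex}
Let $\varkappa=1$, $\mu=2$, $n=3$, $\ell=4$, so that $N=1$. Formulas (\ref{Ap}) and (\ref{Bp}) give $A_+^*z^j=r^{j+2}$ and $B_+^*1=R^{-2}(3+2z/R)$. Hence
$$
\lambda=3\tau^2+2\tau^3,\qquad 1-\lambda=(1+\tau)^2(1-2\tau).
$$
The systems are nonsingular on all of $\mathcal P$ exactly when $R>2r$. In that case $\mathcal E_1=2r\tau/(1-2\tau)$. This agrees with a direct computation: $H^*=(R^2-2rR)$ and $\widetilde p_1^{\,*}=z+r/(1-2\tau)$.
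\end{ex}

\begin{ex}
The polynomial $p(z)=\sum_{i=0}^{10}z^i+4z^5$ is treated in \cite[Section 6]{A} with $n=11$, the target accuracy $10^{-17}$, and $\ell=418$ nodes. We take the data listed there: $\varkappa=5$, $\rho=0.83$, $m_K=0.062855$, $\|p\|=15$, $\delta_0=6$. Then $\Lambda<1432$. For $N=167$ we have $\rho^{2N}<10^{-27}$, and so $\chi<2.06\cdot10^{-21}$. Both bounds of Theorem~\ref{indiv} are less than $7\cdot10^{-18}$. Thus $\ell=178$ nodes are sufficient.
\end{ex}

\section{Conclusion}

The sampled Toeplitz systems have a closed-form solution. For $n\ge\nu$ their worst-case error is asymptotic to an explicit multiple of $N^{\nu-2}(r/R)^N$. The worst polynomial is $(z+r)^\varkappa(z-R)^{\nu-\varkappa}$ for every odd $N$ with $\lambda<1$ and for all sufficiently large even $N$. For small even $N$ we have proved the upper bound (\ref{upper}) when $\gamma\theta<1$, but have not identified the worst polynomial.

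The estimates do not cover rounding errors. Theorem~\ref{optimal} compares formulas by their algebraic degree and not by their running time. Newton's iteration reaches a high degree in few steps and can still be used to refine the output.

\end{document}
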